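# Polynomial-time selection of lags and regimes for Markov regime-switching Gaussian autoregressive models with many lags

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a procedure for fitting a scalar Markov regime-switching Gaussian autoregression that needs no starting value. With $n$ observations and $q$ candidate lags it uses $O(nq^2)$ operations, the order of a direct least squares fit of one autoregression. We assume known positive lower bounds on the transition probabilities, the variances and the distance between regimes, known upper bounds on the parameters, and a quantitative $L^p$ stability condition with $8\le p\le\infty$. If $q^{1+8/p}(\log n)^{14}\le n$, then with probability tending to one the procedure finds the number of regimes and estimates all parameters with error $O\{(s\log n/n)^{1/2}\}$, where $s$ measures sparsity. It also recovers the lags of each regime when the non-zero coefficients exceed a multiple of this error. No rank condition is imposed, and explosive regimes are allowed when $p$ is finite. The main tool is a regression of a squared, partially filtered series on products of remote lags. The implied constants depend only on the assumed bounds, but they are very large.

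*Key words:* Autoregressive models, Computational complexity, Lag selection, Markov regime-switching models, Partial autocorrelation.

## 1. Introduction

A Markov regime-switching autoregressive (MSAR) model lets a hidden Markov chain decide which of $K$ autoregressions generates each observation (Hamilton, 1989). To fit one, we must choose $K$, choose the lags of each regime from $q$ candidates, and maximize a multimodal likelihood. Information criteria (Psaradakis and Spagnolo, 2006) face $2^{Kq}$ lag patterns for each $K$.

Khalili and Stephens (2021) replaced this enumeration by a penalized likelihood and an EM algorithm. For fixed $q$, they proved that some local maximizer has the oracle property, and that a regularized BIC does not underestimate $K$. They did not prove that EM finds this maximizer. Their motivating question therefore remains: can the right model be found without an exponential search?

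Later work on vector series allows the dimension to grow, but remains local. Maung (2021) takes $K$ as known and assumes local concavity of the likelihood. Li, Safikhani and Shojaie (2022) analyze a regularized EM algorithm with known $K$, a start near the truth, and a signal-strength condition. Identifiability results for several lags (Balsells-Rodas et al., 2026) do not bound the cost of estimation. Algebraic methods from control theory (Vidal et al., 2003; Hojjatinia and Lagoa, 2019) use polynomials of degree $K$ in the lags, so their size grows like $q^K$.

Global guarantees are known for mixtures of linear regressions. The closest idea to ours is due to Chaganty and Liang (2013), who regress powers of the response on products of covariates. They assume independent data, labels independent of the covariates, and linearly independent slopes. Yi, Caramanis and Sanghavi (2014), Li and Liang (2018), and Chen, Li and Song (2020) use independent Gaussian covariates. Bakshi et al. (2023) treat mixtures of linear systems with no switching within a trajectory. In an MSAR model the regressors are produced by earlier regimes, and so carry information about the current one. This invalidates the moment identities used for mixtures of regressions.

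We overcome this difficulty under three conditions, stated in Section 2 with a known constant $B$. The parameters are bounded, and transition probabilities and variances are at least $1/B$. The recursion is stable in $L^p$ for some $p\in[8,\infty]$. Distinct regimes differ by at least $1/B$. We also require $q^{1+8/p}(\log n)^{14}\le n$. Our contributions are:

1. We introduce a quadratic analogue of partial autocorrelation. It produces a list, of size independent of $q$, that contains an approximation to the AR-coefficients of every regime. This step does not need the regimes to be distinct.

2. We turn the list into an estimate of $K$ and of all parameters, with error $O\{(s\log n/n)^{1/2}\}$, in $O(nq^2)$ operations. Lags whose coefficients exceed a multiple of this error are recovered. The exponents do not depend on $K$, and when $p=\infty$ the number of lags can be within logarithmic factors of $n$.

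Coefficient vectors may be dense or linearly dependent, regimes may differ only in variance, and the transition matrix may be singular. We know of no earlier global guarantee of this kind for MSAR models.

Section 2 gives the model and conditions. Sections 3–5 describe the procedure, Section 6 states the results, and Section 7 discusses their limits. Proofs are in the Supplement.

## 2. Gaussian MSAR models, and their partial autocorrelation

Let $\{S_t\}$ be a stationary Markov chain on $\{1,\dots,K\}$ with transition matrix $\mathbb P=[\alpha_{ij}]$. Let $\{\varepsilon_t\}$ be independent standard normal variables, independent of the chain. We observe $n$ consecutive values of the causal stationary solution of

$$Y_t-m=\theta_{S_t,0}+\sum_{l=1}^q\theta_{S_t,l}(Y_{t-l}-m)+\nu_{S_t}^{1/2}\varepsilon_t,\qquad m=EY_t. \tag{2.1}$$

Writing the model in centred form loses no generality. Put $\beta_j=(\theta_{j1},\dots,\theta_{jq})$ and $\theta_j=(\theta_{j0},\beta_j)$, and set $\theta_{jl}=0$ for $l>q$. The lag set of regime $j$ is $\mathcal A_j=\{l\ge1:\theta_{jl}\neq0\}$, and $s=2K+\sum_j|\mathcal A_j|$.

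Let $\Theta$ be the random matrix with entries $\Theta_{t,t'}=\theta_{S_t,t-t'}$ for $t'<t$, and zero otherwise. The lower triangular matrix $G=(I-\Theta)^{-1}$ holds the impulse responses. We write $\|\cdot\|$ for Euclidean and operator norms.

**Regularity conditions:** Fix an integer $B\ge2$ and $p\in[8,\infty]$.

**C1.** For all $i,j$, we have $\alpha_{ij}\ge1/B$, $\ 1/B\le\nu_j\le B$, $\ |\theta_{j0}|\le B$, and $\sup_{|z|=1}|\sum_{l\ge1}\theta_{jl}z^l|\le B$.

**C2.** $\operatorname{Var}(Y_t)\le B$, and $\big\|\,\|G^\top u\|\,\big\|_{L^p}\le B\|u\|$ for every non-random, finitely supported sequence $u$.

**C3.** $\|(\theta_i,\nu_i)-(\theta_j,\nu_j)\|\ge1/B$ for $i\ne j$.

Condition C1 implies $K\le B$. For $K=1$, C2 amounts to a bound on the spectral density.

**Proposition 1.** *Assume C1. Then C2 holds, with a larger constant that does not depend on $q$, in either of these cases:*

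(a) $\sum_{k\ge0}\|G_{k,0}\|_{L^p}\le B$;

(b) $\sum_j\sup_{|z|=1}|\sum_{l\ge1}\theta_{jl}z^l|^2\le1-1/B$, *in which case $p=\infty$.*

For suitable $B$, case (a) covers any fixed model whose impulse responses decay geometrically in $L^p$, however many zero coefficients are appended. An example is a first-order model with independent regimes and $\sum_j\Pr(S_t=j)|\theta_{j1}|^p<1$, which can have an explosive regime. Case (b) includes vectors with all $q$ coefficients of order $q^{-1/2}$.

**Partial autocorrelation:** Khalili and Stephens (2021, Section 2) suggest choosing $q$ from the partial autocorrelation function (PACF), on the grounds that it vanishes beyond the largest AR-order. For the ordinary PACF this fails in general, as the ARMA representation of Francq and Zakoïan (2001) suggests.

For example, take $K=2$, $q=1$, zero intercepts, unit variances, $\theta_{11}=-\theta_{21}=a\in(0,1)$, and $\alpha_{11}=\alpha_{22}=(1+b)/2$ with $0<b<1$. Given the regime path, $Y_t$ has variance $(1-a^2)^{-1}$. The first two autocorrelations are therefore $0$ and $a^2b$, and so are the first two partial autocorrelations. The PACF misses the true lag and reports a false one. It is thus useful to have a method for which $q$ can be taken very large.

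## 3. Screening of the AR-coefficients

Put $g=q\lceil\log n\rceil^2$, and cut the sample into five equal parts, one for each step below. Each step reads one or more *stretches* of consecutive observations, including the lagged values that it needs. Distinct stretches are separated by at least $g$ unused observations. The tuning constants $R,\epsilon,\gamma,\tau,C_0,C_1$ depend only on $B$ and are chosen in the proofs.

**Step 1 (centring).** Let $\hat m$ be the mean of the first part, and replace $Y_t$ by $Y_t-\hat m$. Put $x_t=(1,Y_{t-1},\dots,Y_{t-q})^\top$.

Regressing $Y_t^2$ on $x_tx_t^\top$ is misspecified, because $\Pr(S_t=j\mid x_t)$ depends on $x_t$. Instead we look $h$ steps ahead and filter out the intervening lags. For $a\in\mathbb R^h$, let

$$Z_t=Y_{t+h}-\sum_{l=1}^h a_lY_{t+h-l}. \tag{3.1}$$

Suppose that $a$ holds the first $h$ coefficients of regime $j$. On the event $S_{t+h}=j$, the coefficients of $Z_t$ on $(Y_{t-1},\dots,Y_{t-q})$ are then the remaining coefficients of that regime. Moreover, for most $h$, the conditional mean of $Z_t^2$ given the past hardly depends on $S_{t-1}$. It is therefore close to one fixed quadratic form in $x_t$, and this form has bounded trace.

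**Step 2 (screening).** Let $H=\lceil\epsilon^{-2}\rceil$, appending zero coefficients if necessary so that $q>H$. Take $N\asymp n/g$ stretches of length $3q$, the $b$th supplying a block $I_b$ of $q$ consecutive values of $t$. Put $\eta_n=(\log n)^2/N$.

For every $1\le h\le H$, and every $a$ in an $\epsilon$-net of the ball of radius $B$ in $\mathbb R^h$, compute for $b=1,\dots,N$

$$A_b=\frac{R\exp(-\eta_n\sum_{b'<b}D_{b'})}{1+\operatorname{tr}\exp(-\eta_n\sum_{b'<b}D_{b'})},\qquad D_b=\frac1q\sum_{t\in I_b}(x_t^\top A_bx_t-Z_t^2)\,x_tx_t^\top. \tag{3.2}$$

This is the matrix exponentiated gradient method of Tsuda, Rätsch and Warmuth (2005), applied to least squares. Put $\hat M=N^{-1}\sum_bA_b$. A superscript $\flat$ will denote deletion of the intercept coordinate.

Let $V$ be the span of the eigenvectors of $\hat M^\flat$ with eigenvalues above $\epsilon$. For each $v$ in an $\epsilon$-net of the ball of radius $B$ in $V$, add $(a_1,\dots,a_h,v_1,\dots,v_{q-h})$ to a list $\mathcal L$. Searching a net in an estimated subspace is a device also used by Yi, Caramanis and Sanghavi (2014).

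## 4. Choice of the number of AR-regimes, K

**Step 3 (selection).** Form all candidate models with at most $B$ regimes, as follows. The vectors $\beta_j$ come from $\mathcal L$. Intercepts and variances come from $\epsilon$-nets of $[-2B,2B]$ and $[1/B,B]$. The transition matrix comes from an $\epsilon$-net of the stochastic matrices with entries at least $1/B$. The number of candidates is bounded in terms of $B$ and $\epsilon$.

On a new stretch, indexed $t=1,\dots,T$ with $T\asymp n$, choose the candidate that maximizes the conditional log-likelihood

$$\ell=\log\sum_{s_1,\dots,s_T}\ \prod_{t=1}^T\alpha_{s_{t-1},s_t}\,\phi(Y_t;\theta_{s_t}^\top x_t,\nu_{s_t}),\qquad s_0=1. \tag{4.1}$$

Here $\phi(\cdot;\mu,\nu)$ is the normal density, and $\ell$ is computed by the forward recursion. From the chosen candidate, keep a maximal set of regimes $(\theta_j,\nu_j)$ whose pairwise distances exceed $1/(3B)$. Its size is $\hat K$.

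## 5. Simultaneous lag and parameter estimation

We refine the retained regimes using estimating functions that are insensitive to the regime probabilities, in the spirit of projected scores (Waterman and Lindsay, 1996).

Given a working value $\Psi=(\theta_j,\nu_j)_{j\le\hat K}$, let $f_t(y)\in\mathbb R^{3\hat K}$ list the functions $\phi$, $\partial_\mu\phi$ and $\partial_\nu\phi$ at $(y;\theta_j^\top x_t,\nu_j)$, for $j\le\hat K$. Define

$$\Gamma_t=\int f_tf_t^\top\,dy,\qquad \chi_t=1\{\Gamma_t\succeq\gamma I\},\qquad \psi_t=\chi_t\Gamma_t^{-1}f_t(Y_t), \tag{5.1}$$

with $\psi_t=0$ when $\chi_t=0$. The integrals have closed forms. Let $\psi^\mu_{tj}$ and $\psi^\nu_{tj}$ be the entries of $\psi_t$ that correspond to the two derivatives for regime $j$. Put $U_t=(\psi_{tj}^\mu x_t,\psi_{tj}^\nu)_{j\le\hat K}$.

**Step 4 (refinement).** Start from the output of Step 3, and let $L=\lceil C_0\log n\rceil$. For $k=L,L-1,\dots,1$, take a new stretch with $T_k$ values of $t$, where $T_k$ is the largest multiple of $q$ not exceeding $n/(20k^2)$. Update

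$$\Psi\leftarrow\mathcal T_{\lambda_k}\Big(\Psi+\frac{\tau}{T_k}\sum_tU_t\Big),\qquad \lambda_k=C_1k(\log n/n)^{1/2}, \tag{5.2}$$

where $\mathcal T_\lambda$ is coordinatewise soft thresholding. Using a fresh batch at each iteration follows Balakrishnan, Wainwright and Yu (2017). Call the result $\hat\Psi$. For a threshold $\lambda$, set $\hat{\mathcal A}_j=\{l\ge1:|\hat\theta_{jl}|>\lambda\}$.

**Step 5 (transition probabilities).** Let $x_{t+1}(y)$ be $x_{t+1}$ with $Y_t$ replaced by $y$. Consider the $\hat K^2$ bivariate normal densities

$$\tilde f_{t,ij}(y,y')=\phi(y;\hat\theta_i^\top x_t,\hat\nu_i)\,\phi(y';\hat\theta_j^\top x_{t+1}(y),\hat\nu_j).$$

Define $\tilde\Gamma_t$, $\tilde\chi_t$ and $\tilde\psi_t$ as in (5.1), with $\tilde f_t$ evaluated at $(Y_t,Y_{t+1})$. On a final stretch of length of order $n$, set

$$\hat\alpha_{ij}=\sum_t\tilde\psi_{t,ij}\Big/\sum_t\sum_{j'}\tilde\psi_{t,ij'}.$$

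The procedure declares failure if a working variance leaves $[1/(2B),2B]$ or a denominator vanishes.

## 6. Theoretical study

**Notation:** Let $\Phi$ collect $m$, all $(\theta_j,\nu_j)$ and $\mathbb P$, and let $\hat\Phi$ be its estimate. Positive constants $c,C$ depend only on $B$. We count real arithmetic operations, with unit cost for elementary functions and $O(q^3)$ for a symmetric eigendecomposition. The sample size condition is

$$q^{1+8/p}(\log n)^{14}\le n. \tag{6.1}$$

"With high probability" means with probability tending to one as $n\to\infty$, uniformly over all models and all $q$ satisfying the stated conditions.

**Main results:** The first result concerns screening alone.

**Theorem 1.** *Assume C1, C2 and (6.1), and fix $\epsilon\in(0,1/2)$. For a suitable $R=R(B)$, Steps 1–2 use $O(nq^2)$ operations, with a constant depending on $B$ and $\epsilon$. They return a list of at most $\exp\{C\epsilon^{-2}\log(1/\epsilon)\}$ vectors. With high probability, every $\beta_j$ lies within $C\epsilon^{1/2}$ of a member of the list.*

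**Theorem 2.** *Assume C1–C3 and (6.1). There are tuning constants, depending only on $B$, for which Steps 1–5 use at most $Cnq^2$ operations and the following hold with high probability.*

(i) $\hat K=K$.

(ii) *After relabelling the regimes, $\|\hat\Phi-\Phi\|\le C(s\log n/n)^{1/2}$.*

(iii) *If $\lambda\ge C(s\log n/n)^{1/2}$ and every non-zero $\theta_{jl}$ with $l\ge1$ exceeds $2\lambda$ in absolute value, then $\hat{\mathcal A}_j=\mathcal A_j$ for all $j$.*

The procedure does not use $p$, and only the final threshold $\lambda$ involves $s$. The rate in (ii) is the familiar lasso rate, with $\log n$ in place of $\log q$. Parts (i) and (ii) need no sparsity, since $s\le K(q+2)$.

For prediction, consider an independent trajectory $Y'$ of the same process. Let $p_t^*$ be the true density of $Y'_t$ given $Y'_{1-q},\dots,Y'_{t-1}$. Let $\hat p_t$ be the corresponding density under $\hat\Phi$, with any initial regime.

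**Theorem 3.** *Under the conditions of Theorem 2, with high probability, for every $T\ge1$,*

$$\frac1T\sum_{t=1}^TE\{\mathrm{KL}(p_t^*\,\|\,\hat p_t)\mid\hat\Phi\}\le C\Big(\frac{s\log n}n+\frac1T\Big).$$

Finally, consider a fixed true model. Let $\ell_n$ be its full-sample conditional log-likelihood when $K$ and the lag sets are known, in the usual uncentred parameters $\vartheta$. Suppose that, for each initial regime, some nonsingular matrix $\mathbf I$ and every $\delta_n\to0$,

$$n^{-1/2}\nabla\ell_n(\vartheta^*)\xrightarrow{D}\mathcal N(0,\mathbf I),\qquad \sup_{\|\vartheta-\vartheta^*\|\le\delta_n}\|n^{-1}\nabla^2\ell_n(\vartheta)+\mathbf I\|\xrightarrow{p}0. \tag{6.2}$$

These are the standard likelihood limits studied by Douc, Moulines and Rydén (2004) and Kasahara and Shimotsu (2019).

**Corollary 1.** *Let a fixed model satisfy C1–C3 and (6.2), and let $q=q_n$ satisfy (6.1) and be at least the largest true lag. Take $\lambda=n^{-1/3}$. Starting from $\hat\Phi$, apply $\lceil\log n\rceil$ Newton steps to the likelihood of the selected model. With probability tending to one the selected model is correct, and the resulting estimator satisfies $\sqrt n(\tilde\vartheta-\vartheta^*)\xrightarrow{D}\mathcal N(0,\mathbf I^{-1})$, up to labels.*

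Thus the oracle property holds for an estimator that is computed in polynomial time.

## 7. Summary and discussion

Under C1–C3, the enumeration of $2^{Kq}$ lag patterns can be replaced by a computation of order $nq^2$, even when $q$ is a power of $n$ or, for $p=\infty$, nearly $n$. The regimes evolve independently of the observations and forget their past. A multi-step second moment is therefore almost quadratic in the remote lags, even though the one-step moment is not.

These are results about complexity, and we report no numerical experiments. The nets make the constants very large, and some constants are obtained by compactness. Exponential dependence on the number of components is unavoidable already for Gaussian mixtures (Moitra and Valiant, 2010), but we do not claim that our dependence on $B$ is optimal. We need $B$ to be known, and we need more moments than the $4+2\delta$ assumed by Khalili and Stephens (2021). Vector series, non-Gaussian errors and zero transition probabilities are not covered.

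## Supplement

### S1. Preliminary lemmas

Throughout, $n$ is large. By translation equivariance we take $m=0$. Let $\pi$ be the stationary law of the chain, and put $\varrho=1-1/B$, $\mathcal G_t=\sigma(S_{t'},\varepsilon_{t'}:t'\le t)$ and $e_t=\theta_{S_t,0}+\nu_{S_t}^{1/2}\varepsilon_t$. Thus $Y=\Theta Y+e$. By C1,

$$\pi_j\ge1/B,\qquad|\mathbb P^k(i,j)/\pi_j-1|\le B\varrho^k,\qquad\|\beta_j\|\le B,\qquad\|\Theta\|\le B^{3/2}. \tag{S.1}$$

The last bound holds because each row of $\Theta$ comes from one of $K$ convolution operators, each of norm at most $B$. With $\kappa=q^{1/p}\log n$, condition (6.1) gives

$$\kappa^8g/n\le C(\log n)^{-4}. \tag{S.2}$$

For finitely supported $u$, the sequence $w=G^\top u$ solves $w_t=u_t+\sum_{t'>t}w_{t'}\theta_{S_{t'},t'-t}$. Substituting $e=Y-\Theta Y$ shows that, for any $t_0$,

$$\sum_tu_tY_t=\sum_{t>t_0}w_te_t+\sum_{t\le t_0}v_tY_t, \tag{S.3}$$

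where

$$v_t=u_t+\sum_{t'>t_0}w_{t'}\theta_{S_{t'},t'-t}=w_t-\sum_{t<t'\le t_0}w_{t'}\theta_{S_{t'},t'-t}.$$

The variable $w_t$ depends only on regimes after $t$, and $v$ only on regimes after $t_0$.

**Lemma 1.** *Assume C1 and C2.*

(a) *Any collection of at most $n$ stretches of $(S_t,Y_t)$, separated by gaps of at least $g$, can be coupled to independent stretches with the same marginal laws. The coupling fails with probability at most $n^{-2}$.*

(b) *Let $z_t$ be a fixed vector-valued function of $(S,Y)$ at times $t-q,\dots,t+q$. Let $\bar z$ be its average over $T\le n$ consecutive times, or over $T/q$ times spaced $q$ apart. Then*

$$\Pr(\|\bar z-Ez_t\|>x)\le\frac{Cg\,E\|z_t\|^2}{Tx^2}+n^{-2}.$$

*Proof.* Let $F_j$ be the companion matrix of regime $j$, and let $u$ be supported on $\{1-q,\dots,0\}$. The vector $u^\top F_{S_0}\cdots F_{S_{1-k}}$ is the vector $v$ in (S.3) with $t_0=-k$. Its norm is at most

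$$\|u\|1\{k<q\}+C\Big(\sum_{-k<t\le q-k}w_t^2\Big)^{1/2}.$$

Hence, by C2 and $\pi_i\ge1/B$, the function

$$\Lambda(u,i)=\sum_{k\ge0}E\big(\|u^\top F_{S_0}\cdots F_{S_{1-k}}\|^2\mid S_1=i\big)$$

lies between $\|u\|^2$ and $Cq\|u\|^2$. The reversed chain is Markov, so

$$E\{\Lambda(F_{S_0}^\top u,S_0)\mid S_1=i\}=\Lambda(u,i)-\|u\|^2\le(1-c/q)\Lambda(u,i).$$

Iterating and summing over coordinate vectors gives, in Frobenius norm,

$$E\|F_{S_k}\cdots F_{S_1}\|_F^2\le Cq^2e^{-ck/q}. \tag{S.4}$$

Now construct a stationary copy $(S',Y')$ independent of $\mathcal G_0$. After time $0$ it uses the same innovations. Its chain moves independently of $S$ until they meet, and with $S$ afterwards. The chains fail to meet by time $k$ with probability at most $\varrho^k$.

Let $W_t=(Y_t,\dots,Y_{t-q+1})$. If the chains have met by time $k$, then $W_{2k}-W'_{2k}=F_{S_{2k}}\cdots F_{S_{k+1}}(W_k-W'_k)$. By (S.4) and Cauchy–Schwarz, the norm of this vector, restricted to that event, has mean at most $Cq^{3/2}e^{-ck/q}$.

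Two futures started from the same regime and from states $W,W'$ have Kullback–Leibler divergence at most $C\|W-W'\|^2$. This follows from the chain rule, $\|\Theta\|\le C$ and $\nu_j\ge1/B$. By Pinsker's inequality, the $\beta$-mixing coefficient at lag $2k$ is at most $Cq^{3/2}e^{-ck/q}$. At lag $g$ it is below $n^{-3}$. Berbee's (1979) lemma allows each successive stretch to be replaced by an independent copy, with failure probability at most this coefficient. This proves (a).

For (b), we block as in Yu (1994). Divide the $M$ summands into $J$ classes, with $J/M\le Cg/T$, so that windows in the same class are at least $g$ apart. Couple each class to independent copies. The total failure probability is at most $n^{-2}$. By Minkowski's inequality, the centred average of the copies has second moment at most $(J/M)E\|z_t\|^2$. Apply Chebyshev's inequality. ∎

**Lemma 2.** *Assume C1 and C2. Given the regime path, $\sum_tu_tY_t$ is Gaussian with variance at least $c\|u\|^2$. For finite $r$ with $2\le r\le p$, its $L^r$ norm is at most $Cr\|u\|$.*

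*Proof.* Write $X=\sum_tu_tY_t$. Its conditional variance is $\sum_t\nu_{S_t}w_t^2$, and $\|u\|=\|(I-\Theta)^\top w\|\le C\|w\|$. This proves the first claim. With C2, it also gives $\|X-E(X\mid S)\|_{L^r}\le Cr^{1/2}\|u\|$.

Let $\mathcal H_{t_0}=\sigma(S_t:t\ge t_0)$. By (S.1), $EY_t=0$ and $EY_t^2\le B$, we have, for $t\le t_0$,

$$|E(Y_t\mid\mathcal H_{t_0})|=|E(Y_t\mid S_{t_0})|\le C\varrho^{t_0-t}.$$

The variables $E(X\mid\mathcal H_{t_0})$ form a reverse martingale. It tends to $0$ as $t_0\to\infty$ and to $E(X\mid S)$ as $t_0\to-\infty$. By (S.3), its increment is

$$\sum_{t\le t_0}v_t\{E(Y_t\mid S_{t_0})-E(Y_t\mid S_{t_0+1})\}.$$

Since $|v_{t_0-k}|\le C\sum_{i=0}^k|w_{t_0-i}|$, the increment is at most $C\sum_{i\ge0}\varrho^i|w_{t_0-i}|$ in absolute value. By Young's convolution inequality, the square function is at most $C\|w\|$. The $L^r$ norm of a martingale is at most $r-1$ times that of its square function (Burkholder, 1988). Hence $\|E(X\mid S)\|_{L^r}\le Cr\|u\|$. ∎

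**Conventions.** By Lemma 1(a), we may treat all stretches used by the procedure as independent. When analyzing one stretch, we condition on the earlier ones.

By Lemma 2, $|\hat m|\le(\log n/n)^{1/2}$ with high probability. Fix such a value. The series $Y_t-\hat m$ obeys the same recursion, with intercepts $\theta_{j0}-\hat m(1-\sum_{l\ge1}\theta_{jl})$. This change is within the error claimed in Theorem 2.

From now on, $Y_t$ and $\theta_{j0}$ denote the shifted quantities. Identity (S.3) remains valid, the intercepts are at most $2B$ in absolute value, and under C3 the regimes are at least $0.9/B$ apart. Since $q\hat m^2\to0$, Lemma 2 still holds for $u$ supported on at most $3q$ points. In particular, $\|b^\top x_t\|_{L^r}\le Cr\|b\|$.

**Lemma 3.** *Let $\|\cdot\|_*$ be the trace norm. Under C1, C2 and (6.1):*

(a) $\Pr(|b^\top x_t|\le\delta\|b\|)\le C\delta^{1/2}$ *for $b\neq0$ and $\delta>0$.*

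(b) $c\|A^\flat\|_F^2\le E(x_t^\top Ax_t)^2\le C\|A\|_*^2$ *for symmetric $A$.*

(c) *Let $\mathbf X$ have rows $x_t^\top$, for $t$ in a block of $q$ consecutive times, and let $A\succeq0$ have trace at most $C$. Then $\|\mathbf X\|^2/q$, $\max_tx_t^\top Ax_t$ and $\max_tZ_t^2$ have $L^4$ norms at most $C\kappa^2$.*

*Proof.* (a) Take $\|b\|=1$ and $\delta\le1/16$. If $\|b^\flat\|\ge\delta^{1/2}$, use the conditional Gaussian law in Lemma 2. Otherwise the intercept coordinate of $b$ is at least $1/2$ in absolute value, and Chebyshev's inequality applies.

(b) Given the regime path, $x_t^\flat$ is Gaussian with covariance $\Sigma\succeq cI$. The conditional variance of $x_t^\top Ax_t$ is therefore at least $2\|\Sigma^{1/2}A^\flat\Sigma^{1/2}\|_F^2$. For the upper bound, diagonalize $A$ and use Lemma 2 with $r=4$.

(c) Take $r=\min(p,8+\log q)$, so that $r\ge8$ and $rq^{1/r}\le C\kappa$. A maximum of $O(q)$ variables has $L^{r/2}$ norm at most $Cq^{2/r}$ times the largest of their norms. With Lemma 2, this bounds the two maxima.

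Without its first column, $\mathbf X$ is Toeplitz, and is a submatrix of a circulant of order $2q-1$. The eigenvalues of that circulant are discrete Fourier transforms of the observations, each with $L^r$ norm at most $Crq^{1/2}$. The same maximal bound completes the proof. ∎

We also use a classical fact (compare Yakowitz and Spragins, 1968).

**Lemma 4.** *If $\phi_1,\dots,\phi_k$ are distinct normal densities on $\mathbb R^d$ and $\sum_iP_i\phi_i=0$ for polynomials $P_i$, then every $P_i$ is zero.*

*Proof.* On a generic line through the origin, the exponents are distinct modulo constants and the non-zero $P_i$ remain non-zero. One non-zero term would then dominate all the others at infinity. ∎

**Proof of Proposition 1.** Here $Y$ is the original series, with $m=0$. In case (a),

$$\|G^\top u\|\le\sum_{k\ge0}\Big(\sum_tu_t^2G_{t,t-k}^2\Big)^{1/2}.$$

Minkowski's inequality bounds its $L^p$ norm by $B\|u\|$. It also gives $\|Y_t\|_{L^2}\le C\sum_k\|G_{k,0}\|_{L^2}\le C$.

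In case (b), $\|\Theta\|\le\varrho^{1/2}$ on every regime path, so $\|G\|\le C$. The proof of (S.4) used only the bound on $G$, so $Y=Ge$ has finite variance. The spectral representation gives $E(\Theta Y)_t^2\le\sum_jE(\sum_{l\ge1}\theta_{jl}Y_{t-l})^2\le\varrho EY_t^2$. Thus $\|Y_t\|_{L^2}\le\varrho^{1/2}\|Y_t\|_{L^2}+C$. ∎

### S2. Proof of Theorem 1

Since $\operatorname{tr}\hat M\le R$, we have $\dim V\le R/\epsilon$, which gives the size of the list. Each update (3.2) costs $O(q^3)$, and $Nq^3\le nq^2$. It remains to prove the approximation.

**The regression function.** Fix $(h,a)$. Let $u$ be the coefficient sequence in (3.1), and put $w=G^\top u$ and $\beta_j^{(k)}=(\theta_{j,k+1},\dots,\theta_{j,k+q})$. Identity (S.3) with $t_0=t-1$ gives $Z_t=\xi^\top x_t+\zeta$, where

$$\xi=\sum_{k=0}^hw_{t+k}\big(\theta_{S_{t+k},0},\beta^{(k)}_{S_{t+k}}\big),\qquad \zeta=\sum_{k=0}^hw_{t+k}\nu_{S_{t+k}}^{1/2}\varepsilon_{t+k}.$$

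By (S.1), $\|\xi^\flat\|\le C\|w\|$. Given $S_{t-1}$, the vectors $\xi$ and $x_t$ are independent. Lemma 2 and $\pi_i\ge1/B$ therefore give $E(\xi^{\flat\top}x_t^\flat)^2\le C$. The first coordinate of $\xi$ is $Z_t-\zeta-\xi^{\flat\top}x_t^\flat$, so $E\|\xi\|^2\le C$, uniformly in $h$.

Let $E_0$ be the projection onto the intercept coordinate, and put

$$Q=\xi\xi^\top+\sum_{k=0}^h\nu_{S_{t+k}}w_{t+k}^2E_0,\qquad M_i=E(Q\mid S_{t-1}=i),\qquad M=EQ.$$

Then

$$E(Z_t^2\mid\mathcal G_{t-1})=x_t^\top M_{S_{t-1}}x_t,\qquad M\succeq0,\qquad\operatorname{tr}M\le R, \tag{S.5}$$

for a constant $R=R(B)$, which we now fix.

**Dependence on the past regime.** Define $\xi^{[k]}$ and $Q^{[k]}$ like $\xi$ and $Q$, keeping only summands with index at least $k$. They depend only on $S_{t+k},\dots,S_{t+h}$. We have $\|\xi^{[k]}-\xi^{[k+1]}\|\le C|w_{t+k}|$, and hence $E\|\xi^{[k]}\|^2\le C(k+1)^2$. It follows that

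$$E\|Q^{[k]}-Q^{[k+1]}\|_*\le C(k+1)\|w_{t+k}\|_{L^2}.$$

Conditioning on $S_{t-1}=i$ multiplies the law of $(S_{t+k},\dots,S_{t+h})$ by a density within $B\varrho^{k+1}$ of one. Telescoping gives

$$\|M_i-M\|_*\le C\delta,\qquad\delta=\sum_{k=0}^h(k+1)\varrho^k\|w_{t+k}\|_{L^2}. \tag{S.6}$$

**A good horizon.** Fix a regime $j$. Define $u^\circ_0=1$ and $u^\circ_{-l}=-\theta_{jl}$ for $l\geq1$, and put $\omega_l=\|(G^\top u^\circ)_{-l}\|_{L^2}$. By C2, $\sum_l\omega_l^2\le C$.

Use a star for quantities computed at $a^*=(\theta_{j1},\dots,\theta_{jh})$. A coordinate of $G^\top u$ involves $u$ only at the same or later times. By stationarity, $\|w^*_{t+k}\|_{L^2}=\omega_{h-k}$ for $0\le k\le h$. As a sequence in $h$, $\delta^*$ is thus a convolution of $\omega$ with a summable sequence, and its squares sum to at most $C$. Some $h\le H$ therefore has $\delta^*\le C\epsilon$.

Fix this $h$, and a net point $a$ with $\|a-a^*\|\le\epsilon$. By C2 and linearity,

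$$\delta\le C\epsilon,\qquad E\|\xi^\flat-\xi^{*\flat}\|^2\le C\epsilon^2.$$

On the event $S_{t+h}=j$, the backward recursion for $w^*$ gives $w^*_{t+h}=1$ and $w^*_{t+k}=0$ for $0\le k<h$. So $\xi^{*\flat}=\beta_j^{(h)}$ on an event of probability at least $1/B$. Since $M^\flat=E\xi^\flat\xi^{\flat\top}$, every unit vector $v$ satisfies

$$|v^\top\beta_j^{(h)}|\le C\{(v^\top M^\flat v)^{1/2}+\epsilon\}. \tag{S.7}$$

**Estimation of $M^\flat$.** Let $\Omega_b=\log\{1+\operatorname{tr}\exp(-\eta_n\sum_{b'<b}D_{b'})\}$. The Golden–Thompson inequality and Hoeffding's lemma give

$$\Omega_{b+1}\le\Omega_b-\eta_n\operatorname{tr}(A_bD_b)/R+\eta_n^2\|D_b\|^2/2.$$

Also $\Omega_1=\log(q+2)$ and, by (S.5), $\Omega_{N+1}\ge-\eta_n\sum_b\operatorname{tr}(MD_b)/R$. Therefore

$$\frac1N\sum_b\operatorname{tr}\{D_b(A_b-M)\}\le\frac{R\log(q+2)}{N\eta_n}+\frac{R\eta_n}{2N}\sum_b\|D_b\|^2. \tag{S.8}$$

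Since $\|D_b\|\le\max_t(x_t^\top A_bx_t+Z_t^2)\,\|\mathbf X\|^2/q$, Lemma 3(c) gives $E\|D_b\|^2\le C\kappa^8$. By (S.2), the right side of (S.8) has mean at most $C/\log n$.

Replace each summand on the left by its conditional mean given the earlier blocks. This changes the average by a martingale term with variance at most $C\kappa^8/N=o(1)$. By (S.5), the conditional mean is $E(d^2-dd')$, where $A_b$ is held fixed and

$$d=x_t^\top(A_b-M)x_t,\qquad d'=x_t^\top(M_{S_{t-1}}-M)x_t.$$

Lemma 3(b) and (S.6) give

$$E(d^2-dd')\ge\tfrac12Ed^2-\tfrac12Ed'^2\ge c\|A_b^\flat-M^\flat\|_F^2-C\epsilon^2.$$

By convexity, $\|\hat M^\flat-M^\flat\|_F\le C\epsilon$ with high probability.

On this event, every unit vector $v\perp V$ has $v^\top M^\flat v\le C\epsilon$. By (S.7), $\beta_j^{(h)}$ is within $C\epsilon^{1/2}$ of $V$, and hence of the net in $V$. Together with $\|a-a^*\|\le\epsilon$, this gives the required member of $\mathcal L$. A union bound over the regimes completes the proof. ∎

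### S3. Proof of Theorem 2

Steps 3–5 cost $O(nq)$. Stars now denote true values.

**Step 3.** Fix $\eta\in(0,1/(10B)]$. We show that, for small enough $\epsilon=\epsilon(B,\eta)$, the regimes of the chosen candidate are within Hausdorff distance $\eta$ of the true regimes, with high probability.

Let $\ell^*$ be the true log-density of $Y_{1:T}$ given $(S_0,x_1)$. By Theorem 1, some $K$-regime candidate $\Phi^\circ$ is within $C\epsilon^{1/2}$ of the truth. Let $P^*$ and $P^\circ$ be the two joint densities of $(S_{1:T},Y_{1:T})$. The ratio $P^\circ(S_{1:T}\mid Y_{1:T})/P^*(S_{1:T}\mid Y_{1:T})$ has mean at most one. So, with probability at least $1-1/n$,

$$\ell^*-\ell(\Phi^\circ)\le\log\frac{P^*(S_{1:T},Y_{1:T})}{P^\circ(S_{1:T},Y_{1:T})}+\log n.$$

Apart from a bounded initial term, the logarithm is a sum of stationary terms. By Lemma 2, they have mean at most $C\epsilon$ and second moment at most $C$. Lemma 1(b) gives $\ell^*-\ell(\Phi^\circ)\le C\epsilon T$ with high probability. The same bound then holds for the maximizing candidate.

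For any candidate, let $1-h_t^2$ be the Hellinger affinity between its predictive density and the true one. As in Barron and Cover (1991), the variable $\exp\{(\ell-\ell^*)/2\}\prod_t(1-h_t^2)^{-1}$ has mean one. With high probability, all candidates therefore satisfy $\sum_th_t^2\le(\ell^*-\ell)/2+\log n$. For the maximizer,

$$\sum_th_t^2\le C\epsilon T. \tag{S.9}$$

Suppose that a candidate is at Hausdorff distance more than $\eta$. Then one regime of one model is more than $\eta$ from every regime of the other. All coefficient vectors have norm at most $C$. By Lemmas 2 and 3(a), there is an event determined by $x_t$, of probability at least $1/2$, on which:

- all conditional means are bounded by $C$;
- the mean–variance pair of that regime is at least $c\eta$ from every pair of the other model.

Both predictive densities are normal mixtures with at most $B$ components and weights at least $1/B$. Pairs of such mixtures with these two properties form a compact set, and by Lemma 4 the two mixtures in a pair are never equal. Thus $h_t^2\ge c(B,\eta)>0$ on the event, with a constant that does not depend on $\epsilon$.

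By Lemma 1(b), with high probability the event occurs at least $T/4$ times, for each such candidate. This contradicts (S.9) when $\epsilon$ is small.

Two fitted regimes near the same true regime are at most $0.2/B$ apart. Two near different true regimes are at least $0.7/B$ apart. Exactly one is therefore kept for each true regime. This proves (i). It also gives a starting value within $\eta_0=B^{1/2}\eta$ of $\Psi^*$, where $\eta_0$ can be any sufficiently small constant.

**Step 4.** Fix $\Psi$, put $\Delta=\Psi^*-\Psi$, and suppose $\|\Delta\|\le\eta_0\le1/(10B)$. By Lemmas 2 and 3(a), with probability at least $3/4$ the pairs $(\theta_j^\top x_t,\nu_j)$ are bounded by $C$ and separated by $c$. The functions $\phi,\partial_\mu\phi,\partial_\nu\phi$ are $\phi$ times polynomials of degrees $0,1,2$. Lemma 4 and compactness give $\gamma=\gamma(B)>0$ such that $\Pr(\chi_t=1)\ge3/4$. Moreover, $\|\psi_t\|\le C$.

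Put $d_t=\sum_j\{|(\theta_j^*-\theta_j)^\top x_t|+|\nu_j^*-\nu_j|\}$, so that $\|d_t\|_{L^4}\le C\|\Delta\|$. Expand each true regime density to first order around its working value. The remainder has $L^2(dy)$ norm at most $C\min(d_t,d_t^2)$. On $\{\chi_t=1\}$, the functions $\Gamma_t^{-1}f_t$ are dual to $f_t$. Hence

$$\begin{aligned}E(\psi_{tj}^\mu\mid\mathcal G_{t-1})&=\chi_t\alpha_{S_{t-1},j}(\theta_j^*-\theta_j)^\top x_t+O\{\min(d_t,d_t^2)\},\\ E(\psi_{tj}^\nu\mid\mathcal G_{t-1})&=\chi_t\alpha_{S_{t-1},j}(\nu_j^*-\nu_j)+O\{\min(d_t,d_t^2)\}.\end{aligned} \tag{S.10}$$

For every unit vector $b$, we have $E(|b^\top x_t|d_t^2)\le C\|\Delta\|^2$. It follows that

$$\|EU_t-J\Delta\|\le C\|\Delta\|^2,$$

where $J$ is block diagonal with blocks $E(\chi_t\alpha_{S_{t-1},j}x_tx_t^\top)$ and $E(\chi_t\alpha_{S_{t-1},j})$. Lemma 2 gives $J\preceq CI$. Lemma 3(a) and $\Pr(\chi_t=1)\ge3/4$ give $J\succeq cI$. We can thus choose $\tau$, $\eta_0$ and $c_1\in(0,1/2)$, depending only on $B$, so that

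$$\|\Delta-\tau EU_t\|\le(1-2c_1)\|\Delta\|. \tag{S.11}$$

This choice of $\eta_0$ fixes $\epsilon$.

In batch $k$, write $T_k^{-1}\sum_tU_t-EU_t=z_1+z_2$, where $z_1$ is the average of $U_t-E(U_t\mid\mathcal G_{t-1})$.

Each coordinate of $T_kz_1$ is a martingale. Its increments are bounded by $C$, or by the predictable quantity $C|Y_{t-l}|$ for some $l$. By Lemma 1(b), the sum of $Y_t^2$ over the stretch is at most $CT_k$, except with probability $Cg/T_k+n^{-2}$. Azuma's inequality with predictable bounds and a union bound then give $\tau\|z_1\|_\infty\le\lambda_k$ for large $C_1$, with further failure probability at most $1/n$.

For $z_2$, (S.10) shows that the average of $E(U_t\mid\mathcal G_{t-1})$ over $q$ consecutive times has norm at most

$$Cq^{-1/2}\|\mathbf X\|\Big(q^{-1}\sum_td_t^2\Big)^{1/2}.$$

By Lemma 3(c), its second moment is at most $C\kappa^2\|\Delta\|^2$. Lemma 1(b) gives $\tau\|z_2\|\le c_1\|\Delta\|$, except with probability $C\kappa^2g/T_k+n^{-2}$. By (S.2), all these failure probabilities sum to $o(1)$ over the $L$ batches.

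The argument of $\mathcal T_{\lambda_k}$ in (5.2) is therefore $\Psi^*+\tau z_1+z$, with $\|z\|\le(1-c_1)\|\Delta\|$. Soft thresholding is nonexpansive, and $\Psi^*$ has at most $s$ non-zero entries. The new error is thus at most

$$\|z\|+\|\mathcal T_{\lambda_k}(\Psi^*+\tau z_1)-\Psi^*\|\le(1-c_1)\|\Delta\|+2\lambda_ks^{1/2}.$$

Since $\lambda_Ls^{1/2}\to0$, all iterates stay within $\eta_0$ of $\Psi^*$. For large $C_0$,

$$\|\hat\Psi-\Psi^*\|\le(1-c_1)^L\eta_0+2s^{1/2}\sum_{k\ge1}(1-c_1)^{k-1}\lambda_k\le C(s\log n/n)^{1/2}.$$

Part (iii) follows.

**Step 5.** Put $\Delta=\Psi^*-\hat\Psi$. The density $\tilde f_{t,ij}$ determines, and is determined by,

$$(\hat\theta_i^\top x_t,\ \hat\nu_i,\ \hat\theta_j^\top x_{t+1}(0),\ \hat\theta_{j1},\ \hat\nu_j).$$

By Lemmas 2 and 3(a), these $K^2$ vectors are bounded and separated with probability at least $3/4$. Lemma 4 gives $\Pr(\tilde\chi_t=1)\ge3/4$, provided that $\gamma$ was chosen small enough at the start of Step 4. Also $\|\tilde\psi_t\|\le C$.

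Given $\mathcal G_{t-1}$, the pair $(Y_t,Y_{t+1})$ has density $\sum_{i,j}\alpha_{S_{t-1},i}\alpha_{ij}\tilde f^*_{t,ij}$. By duality,

$$E(\tilde\psi_{t,ij}\mid\mathcal G_{t-1})=\tilde\chi_t\alpha_{S_{t-1},i}\alpha_{ij}+O(\tilde d_t),\qquad \tilde d_t=\sum_{i,j}\|\tilde f_{t,ij}-\tilde f^*_{t,ij}\|_{L^1}.$$

Changing the two normal factors one at a time, and using Lemma 2, gives $E\tilde d_t^2\le C\|\Delta\|^2$. By Lemma 1(b), with high probability the average of $\tilde d_t$ is at most $C\|\Delta\|$ and the average of $\tilde\chi_t$ is at least $1/2$.

Apply Azuma's inequality separately to even and odd $t$. With high probability, the average of $\tilde\psi_{t,ij}$ is

$$\rho_i\alpha_{ij}+O\{\|\Delta\|+(\log n/n)^{1/2}\},$$

where $\rho_i\ge1/(2B)$ is the average of $\tilde\chi_t\alpha_{S_{t-1},i}$. Taking ratios proves (ii). ∎

### S4. Proofs of Theorem 3 and Corollary 1

**Theorem 3.** Work on the event of Theorem 2, where $\hat\alpha_{ij}\ge1/(2B)$ and $\hat\nu_j\geq1/(2B)$. By the chain rule, the sum of divergences equals the expected divergence between the two laws of $Y'_{1:T}$ given the initial lags. Including the regimes can only increase this divergence.

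In the joint divergence, the first regime contributes at most $\log(2B)$. Each later transition, and each observation, contributes at most $C\|\hat\Phi-\Phi\|^2$, by Lemma 2. Theorem 2(ii) completes the proof. ∎

**Corollary 1.** Here $s$ is fixed, so Theorem 2 shows that the selected model is correct with probability tending to one. After conversion to uncentred intercepts, the starting value is within $O_p\{(\log n/n)^{1/2}\}$ of $\vartheta^*$.

Put $\vartheta^\dagger=\vartheta^*+(n\mathbf I)^{-1}\nabla\ell_n(\vartheta^*)$. By (6.2) and Taylor's theorem, uniformly on $\|\vartheta-\vartheta^*\|\le n^{-1/4}$, one Newton step maps $\vartheta$ to within $o_p(1)(\|\vartheta-\vartheta^\dagger\|+n^{-1/2})$ of $\vartheta^\dagger$. With probability tending to one, the iterates stay in this ball. After $\lceil\log n\rceil$ steps, $\tilde\vartheta-\vartheta^\dagger=o_p(n^{-1/2})$, and the result follows from (6.2). ∎
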